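\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb R}
\newcommand\CS{\mathcal S}
\newcommand\supp{{\rm supp}}
\newcommand\wt{{\rm wt}}
\newcommand\tA{{\widetilde{A}}}

\title{Hypergraph Density and Linear Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 05C42, 05C65; Secondary 52A35}
\begin{document}

\begin{abstract}
We give a short proof that the maximum density of a subhypergraph in a weighted hypergraph equals the smallest possible value of the largest column sum of a support matrix. The proof is an induction on the number of vertices, and its only tool is that $n$ vectors in a hyperplane of $\R^n$ through the origin are linearly dependent. It uses no duality, flows, compactness or perturbation argument. The spectral formula for the maximum density then follows from the Cauchy--Schwarz inequality.
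\end{abstract}

\maketitle

\section{Introduction}

The density $\alpha(H)$ of a hypergraph $H$ is its number of hyperedges per vertex, and a dense subhypergraph (below, a subgraph) is a natural model for a cluster. There is a simple way to certify that no subgraph is very dense. Let each hyperedge divide one unit among its own vertices. If no vertex receives more than $\alpha$, then no subgraph has density above $\alpha$.

Billig \cite{B} calls the table of such a division, with a row for each hyperedge and a column for each vertex, a \emph{support matrix}. Write $\CS(H)$ for the set of support matrices and $s_{\max}(A)$ for the largest column sum of $A$. The main theorem of \cite{B} says that the best certificate is exact, also when vertices and hyperedges carry arbitrary positive weights.

\begin{theorem}
\label{intro}
$$\max_{H' \subset H} \alpha(H') = \min_{A \in \CS(H)} s_{\max}(A).$$
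\end{theorem}

In this paper we give a simpler proof of this theorem, in its full weighted form.

The proof in \cite{B} combines Farkas' Lemma with a linear program for the maximum density, due to Charikar \cite{C} for graphs and to Hu, Wu and Chan \cite{HWC} for hypergraphs. The theorem is a weighted form of Hall's theorem, so it also follows from Gale's theorem on network flows \cite{G}. Koperberg \cite{K} proves the weighted Hall theorem from first principles, by a case analysis on critical sets in the manner of Halmos and Vaughan \cite{HV}.

The simplest earlier proof known to us is by load balancing. It goes back to Fujishige \cite{F} and Hajek \cite{H}; see also \cite{DCS}, and \cite[Theorems 2 and 3]{Z} for a recent account with both kinds of weights. It has three steps. First one introduces an auxiliary objective, such as the sum of squares of the column sums, and takes a minimizer by compactness. Next a perturbation shows that, at the minimizer, each hyperedge gives only to its least loaded vertices. Finally one deduces that the most loaded vertices receive only from the hyperedges that they span, and computes the density of this subgraph. A folklore variant has the same three steps, with the number of largest columns as a secondary objective.

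Our proof needs none of these steps. It minimizes nothing and never looks for a dense or critical set. Delete a vertex, apply induction, and give the deleted hyperedges to the deleted vertex. Doing this for each of the $n$ vertices yields $n$ support matrices, each with at most one column sum too large. A single linear dependence then tells us how to average them.

Both ingredients are old. Charging the deleted hyperedges to the deleted vertex is the step of greedy peeling \cite{C}. Splitting a linear dependence by the signs of its coefficients is the device in Radon's proof of Helly's theorem \cite{R}. What we have not seen in the literature is that the two together prove Theorem \ref{intro}. The balancing proof is also short, so the gain over it lies in the steps and tools removed more than in the number of lines. It also does something that ours does not: it exhibits a densest subgraph. Our recursion visits all induced subgraphs and is not meant as an algorithm.

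The paper is organized as follows. Section \ref{hyper} contains the weighted definitions, the easy inequality and the statement of the Main Theorem, which is proved in Section \ref{mproof}. In Section \ref{spect} we deduce the spectral form of the theorem. No result from the references is used in the proofs.

\section{Weighted hypergraphs and column sums}
\label{hyper}

We follow the notation of \cite{B}. A weighted hypergraph $H$ has vertices $V = \{v_1, \ldots, v_n\}$, $n \geq 1$, with real weights $w_j > 0$, and hyperedges $E = \{e_1, \ldots, e_m\}$ with real weights $u_i > 0$. Each hyperedge $e$ has a non-empty support $\supp(e) \subset V$. We write $\wt(X)$ for the total weight of a set $X$ of vertices or of hyperedges.

A \emph{subgraph} $H' = (V', E')$ consists of a non-empty set $V' \subset V$ and a set $E' \subset E$ of hyperedges whose supports lie in $V'$, with the same weights. In particular $H$ is a subgraph of itself. The \emph{density} of $H'$ is $\alpha(H') = \wt(E') / \wt(V')$.

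\begin{definition}
A real $m \times n$ matrix $A = (a_{ij})$ is a \emph{support matrix} for $H$ if its entries are non-negative, $a_{ij} = 0$ for $v_j \notin \supp(e_i)$, and $\sum_j w_j a_{ij} = u_i$ for every $i$. We put
$$s_j(A) = \sum_{i=1}^m a_{ij}, \qquad s_{\max}(A) = \max_j s_j(A).$$
\end{definition}

We allow repeated supports, isolated vertices and $m = 0$. In the last case the only support matrix has no rows, and its column sums are zero.

The set $\CS(H)$ of support matrices is clearly convex. Adding the row conditions gives
\begin{equation}
\label{mean}
\sum_{j=1}^n w_j s_j(A) = \wt(E) = \alpha(H) \sum_{j=1}^n w_j .
\end{equation}
Thus the weighted mean of the column sums of any support matrix is $\alpha(H)$. The easy inequality \cite[Proposition 2.5]{B} follows at once.

\begin{proposition}
\label{easy}
We have $\alpha(H') \leq s_{\max}(A)$ for every subgraph $H' = (V', E')$ and every $A \in \CS(H)$.
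\end{proposition}

\begin{proof}
The rows of $A$ indexed by $E'$ vanish outside the columns indexed by $V'$. So the submatrix $A'$ on these rows and columns belongs to $\CS(H')$, and (\ref{mean}) for $H'$ gives $\alpha(H') \leq s_{\max}(A') \leq s_{\max}(A)$.
\end{proof}

Here is the Main Theorem, which is Theorem 2.6 of \cite{B}.

\begin{theorem}
\label{main}
For every weighted hypergraph $H$, the function $s_{\max}$ attains its minimum on $\CS(H)$, and
$$\max_{H' \subset H} \alpha(H') = \min_{A \in \CS(H)} s_{\max}(A).$$
\end{theorem}

\section{Proof of the Main Theorem}
\label{mproof}

In view of Proposition \ref{easy}, it is enough to apply the next statement with $\alpha$ equal to the maximum density.

\begin{proposition}
\label{exist}
If every subgraph of $H$ has density at most $\alpha$, then $s_{\max}(A) \leq \alpha$ for some $A \in \CS(H)$.
\end{proposition}

\begin{proof}
We use induction on $n$. For $n = 1$ take $a_{i1} = u_i / w_1$; the column sum is $\alpha(H)$.

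Let $n > 1$. For each $k$, delete $v_k$ and the hyperedges containing it. By induction, the remaining subgraph has a support matrix with column sums at most $\alpha$. Extend it to $B^{(k)} \in \CS(H)$ by putting $u_i / w_k$ in position $(i,k)$ for each deleted hyperedge $e_i$, and zeros in the other new positions. Then
\begin{equation}
\label{almost}
s_j(B^{(k)}) \leq \alpha \quad \text{for } j \neq k.
\end{equation}

Define $x^{(k)} \in \R^n$ by $x^{(k)}_j = s_j(B^{(k)}) - \alpha(H)$. By (\ref{mean}) these $n$ vectors are orthogonal to $(w_1, \ldots, w_n)$, so they are linearly dependent. Separating the coefficients of a dependence by sign, we get
\begin{equation}
\label{dep}
\sum_{k \in P} c_k x^{(k)} = \sum_{k \in Q} c_k x^{(k)},
\end{equation}
where all $c_k > 0$, and $P$, $Q$ are disjoint and not both empty. After exchanging the sides if necessary and rescaling, $\sum_{k \in Q} c_k \leq \sum_{k \in P} c_k = 1$. Take
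$$A = \sum_{k \in P} c_k B^{(k)} \in \CS(H).$$
For each $j$, both sides of (\ref{dep}) have $j$-th coordinate $s_j(A) - \alpha(H)$. One of the sets $P$, $Q$ does not contain $j$; call it $R$. By (\ref{almost}), and since $\alpha(H) \leq \alpha$,
$$s_j(A) - \alpha(H) = \sum_{k \in R} c_k x^{(k)}_j
\leq \sum_{k \in R} c_k \bigl(\alpha - \alpha(H)\bigr) \leq \alpha - \alpha(H).$$
Hence $s_j(A) \leq \alpha$.
\end{proof}

Theorem \ref{main} is proved. The version with equal column sums \cite[Proposition 3.1(a)]{B} needs no separate argument.

\begin{corollary}
If no subgraph of $H$ is denser than $H$, then some support matrix has all column sums equal to $\alpha(H)$.
\end{corollary}

\begin{proof}
Proposition \ref{exist} gives column sums at most $\alpha(H)$, and by (\ref{mean}) their weighted mean is $\alpha(H)$.
\end{proof}

As an illustration, take the path with edges $\{v_1, v_2\}$, $\{v_2, v_3\}$ and unit weights, so that $\alpha = \alpha(H) = 2/3$. We may take $B^{(1)}$, $B^{(2)}$, $B^{(3)}$ to be
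$$\begin{pmatrix} 1 & 0 & 0 \\ 0 & 1/2 & 1/2 \end{pmatrix}, \quad
\begin{pmatrix} 0 & 1 & 0 \\ 0 & 1 & 0 \end{pmatrix}, \quad
\begin{pmatrix} 1/2 & 1/2 & 0 \\ 0 & 0 & 1 \end{pmatrix}.$$
The dependence is $4x^{(1)} + x^{(2)} + 4x^{(3)} = 0$, and it gives
$$A = \frac{4B^{(1)} + B^{(2)} + 4B^{(3)}}{9}
= \begin{pmatrix} 2/3 & 1/3 & 0 \\ 0 & 1/3 & 2/3 \end{pmatrix}.$$

\begin{remark}
The proof involves only finitely many arithmetic operations and comparisons, so it is valid for weights in any ordered field. Unwinding the induction shows that $A$ is a convex combination of matrices obtained by ordering the vertices and giving each hyperedge to its first vertex. Averages over orderings are familiar from Weber's theorem on the core of a cooperative game \cite{W}, which also has an inductive proof.
\end{remark}

\begin{remark}
If compactness is allowed, the proof can be finished from (\ref{almost}) even more quickly, in the spirit of Loomis' proof of the minimax theorem \cite{L}. Let $A$ be any minimizer of $s_{\max}$ on $\CS(H)$, and suppose that $s_{\max}(A) > \alpha$. By (\ref{mean}), $s_k(A) \leq \alpha$ for some $k$. For small $t > 0$, every column sum of $(1-t)A + tB^{(k)}$ is less than $s_{\max}(A)$: in column $k$ by continuity, and in the other columns by (\ref{almost}). This contradicts the choice of $A$. Here too no auxiliary objective and no set of largest columns is needed.
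\end{remark}

\section{Spectral form of the Main Theorem}
\label{spect}

For $A \in \CS(H)$ let $\tA$ be the matrix with entries $a_{ij} \sqrt{w_j / u_i}$. For unit weights it is $A$ itself. With Euclidean norms, the operator norm $\| \tA^T \tA \|$ is the maximum of $\| \tA x \|^2 / \| x \|^2$ over non-zero $x \in \R^n$. The second formula of Billig \cite[Theorem 4.1]{B} is the following.

\begin{theorem}
\label{eigen}
For every weighted hypergraph $H$,
$$\max_{H' \subset H} \alpha(H') = \min_{A \in \CS(H)} \| \tA^T \tA \|.$$
\end{theorem}

In \cite{B} this is derived from the spectral decomposition of $H$ and the Perron--Frobenius theorem. Neither is needed, because the norm always lies between the two quantities compared in Theorem \ref{main}. The lower bound below is from \cite{B}, and the upper bound is an instance of the classical Schur test.

\begin{proposition}
\label{between}
For every subgraph $H' = (V', E')$ and every $A \in \CS(H)$,
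$$\alpha(H') \leq \| \tA^T \tA \| \leq s_{\max}(A).$$
\end{proposition}

\begin{proof}
Substitute $x_j = \sqrt{w_j}\, y_j$. Then
$$\| x \|^2 = \sum_j w_j y_j^2, \qquad
\| \tA x \|^2 = \sum_i \frac{1}{u_i} \Bigl( \sum_j w_j a_{ij} y_j \Bigr)^2 .$$
If $y$ is the indicator vector of $V'$, then $\| x \|^2 = \wt(V')$, and each $e_i \in E'$ contributes $u_i$ to $\| \tA x \|^2$. This gives the lower bound. For arbitrary $y$, the Cauchy--Schwarz inequality and the row condition $\sum_j w_j a_{ij} = u_i$ give
$$\| \tA x \|^2 \leq \sum_i \sum_j w_j a_{ij} y_j^2
= \sum_j s_j(A)\, w_j y_j^2 \leq s_{\max}(A) \| x \|^2,$$
which is the upper bound.
\end{proof}

By Proposition \ref{between}, $\| \tA^T \tA \|$ is never less than the maximum density, and equals it for an optimal matrix of Theorem \ref{main}. This proves Theorem \ref{eigen}.

\begin{thebibliography}{99}

\bibitem{B} Y.~Billig, \emph{Dense clusters in hypergraphs}, arXiv:2304.02752 (2023).

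\bibitem{C} M.~Charikar, \emph{Greedy approximation algorithms for finding dense components in a graph}, APPROX 2000, Lecture Notes in Comput. Sci. 1913, Springer, 2000, 84--95.

\bibitem{DCS} M.~Danisch, T.-H.~H.~Chan, M.~Sozio, \emph{Large scale density-friendly graph decomposition via convex programming}, Proc. WWW 2017, 233--242.

\bibitem{F} S.~Fujishige, \emph{Lexicographically optimal base of a polymatroid with respect to a weight vector}, Math. Oper. Res. 5 (1980), 186--196.

\bibitem{G} D.~Gale, \emph{A theorem on flows in networks}, Pacific J. Math. 7 (1957), 1073--1082.

\bibitem{H} B.~Hajek, \emph{Performance of global load balancing by local adjustment}, IEEE Trans. Inform. Theory 36 (1990), 1398--1414.

\bibitem{HV} P.~R.~Halmos, H.~E.~Vaughan, \emph{The marriage problem}, Amer. J. Math. 72 (1950), 214--215.

\bibitem{HWC} S.~Hu, X.~Wu, T.-H.~H.~Chan, \emph{Maintaining densest subsets efficiently in evolving hypergraphs}, Proc. CIKM 2017, 929--938.

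\bibitem{K} T.~Koperberg, \emph{Couplings and matchings: combinatorial notes on Strassen's theorem}, arXiv:2202.02092 (2022).

\bibitem{L} L.~H.~Loomis, \emph{On a theorem of von Neumann}, Proc. Nat. Acad. Sci. U.S.A. 32 (1946), 213--215.

\bibitem{R} J.~Radon, \emph{Mengen konvexer K\"orper, die einen gemeinsamen Punkt enthalten}, Math. Ann. 83 (1921), 113--115.

\bibitem{W} R.~J.~Weber, \emph{Probabilistic values for games}, in: The Shapley Value (A.~E.~Roth, ed.), Cambridge University Press, 1988, 101--119.

\bibitem{Z} Y.~Zhu, Z.~Guo, Y.~Wu, M.~Li, J.~Wang, Z.~Xie, \emph{ComPart: community-guided post-coarsening for high-quality hypergraph partitioning}, arXiv:2606.18131 (2026).

\end{thebibliography}

\end{document}
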